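# Shape Constraints and the Price of Pointwise Adaptation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider estimation of $f(0)$ in the $d$-dimensional white noise model. The function $f$ lies in a closed convex cone that is stable under translation and magnification and contains the polynomials of degree less than $m$. For every such cone we determine, up to constants, the price of adapting over Hölder classes of order at most $m$. It is governed by one quantity $\kappa(R)$, the norm of the projection of a fixed bump, of either sign, onto the cone on a ball of radius $R$. The classical Hölder rates can be attained simultaneously if and only if $\kappa(R)^2\log R$ is bounded. The full logarithm must be paid if and only if the cone contains a nonzero square integrable function on $\mathbf R^d$. For $d\ge5$ every intermediate power of the logarithm occurs. We evaluate the criterion for several families of differential inequalities. For example, subharmonicity removes the logarithm over orders at most two if and only if $d\le4$.

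**Keywords:** White noise model; Adaptive estimation; Shape constraint; Hölder classes; Liouville theorem; Subharmonic function

## 1. INTRODUCTION

When a function is estimated at a point, ignorance of its smoothness has a cost. No estimator attains the minimax rates over two Hölder classes of different orders, and in effect the sample size must be divided by its logarithm. See Lepskii (1991) and Brown and Low (1996). Monotonicity does not improve the minimax rates (Kiefer, 1982). Kang (1998) showed that it nevertheless removes the logarithm for orders at most one; see also Kang and Low (2002). Kang contrasted this with symmetric classes, where the logarithm is unavoidable. That raises the question of how much asymmetry is needed.

Later work has concentrated on monotonicity and convexity. In one dimension, Cator (2011) and Cai and Low (2015) obtained adaptation to individual monotone and convex functions, respectively. Han and Zhang (2020) treated block estimators under coordinatewise monotonicity. Kwon and Kwon (2020) found the rates of adaptive confidence intervals under monotonicity in some of the variables.

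The closest general result is that of Cai and Low (2005). They characterize adaptation over two convex classes by a between-class modulus of continuity, and extend the theory to larger collections under further conditions. This modulus is an extremal problem that depends on both smoothness classes and on the noise level. To our knowledge it has not been determined which shape constraints make it small enough.

We answer this question for all convex shape constraints that are stable under translation and magnification. If the constraint contains the polynomials of degree less than $m$, then the price of adaptation over orders $\alpha\le m$ is given by a single function of the constraint, which involves neither the smoothness nor the noise level. The full logarithm is paid exactly when an $L^2$ Liouville theorem fails. For constraints given by homogeneous differential inequalities of order $m$ we obtain the following.

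- Every nontrivial constraint removes the logarithm when $d<2m$. This covers a $k$th derivative of constant sign in one dimension, for every $k$.
- One elliptic inequality removes it if and only if $d\le2m$.
- One second order inequality of signature $(p,q)$ removes it if and only if $|p-q|\le4$.
- For rotation invariant systems without equality constraints, the answer is found by differentiating $|x|^{-d/2}$.

Thus the phenomenon is not tied to an ordering. Subharmonicity gives no lower bound for $f(0)$ when $d\ge2$, yet it removes the logarithm in dimensions two, three and four, and not in dimension five.

Several tools are borrowed. Kernels whose bias has a known sign under a shape constraint appear in Kang (1998) and Dümbgen (2003). Our selection rule is of the type introduced by Goldenshluger and Lepski (2011), and the lower bounds use the constrained risk argument of Brown and Low (1996). Logarithmic test functions are standard in Liouville theorems (Mitidieri and Pohozaev, 2001). The Liouville theorem for subharmonic functions is itself classical; see Kogoj and Lanconelli (2014) for extensions. Testing an invariant constraint on a radial power is the idea behind the Riesz characteristic of Harvey and Lawson (2018).

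Section 2 describes the estimator and states the results. Section 3 contains the proofs.

## 2. MAIN RESULTS

Let $B_R$ be the closed ball of radius $R$ about the origin of $\mathbf R^d$, and put $B=B_1$. Write $\|g\|_R$ for the norm of $L^2(B_R)$ and $\langle\cdot,\cdot\rangle$ for the inner product. We observe

$$X_n(dt)=f(t)\,dt+n^{-1/2}W(dt),\qquad t\in B, \tag{2.1}$$

where $W$ is Gaussian white noise. For $\alpha>0$ put $k=\lceil\alpha\rceil-1$. The class $\mathcal F(\alpha,M)$ consists of the functions on $B$ whose partial derivatives of order $k$ satisfy $|D^\nu f(x)-D^\nu f(y)|\le M|x-y|^{\alpha-k}$.

A *shape of order* $m\ge1$ is a convex cone $\mathcal C$ of continuous functions on $B$ with three properties:

1. it is closed under uniform convergence;
2. it contains every polynomial of degree less than $m$;
3. if $f\in\mathcal C$, $r>0$ and $|y|+r\le1$, then $f(y+r\,\cdot)\in\mathcal C$.

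Monotone functions form a shape of order one. Convex functions and subharmonic functions form shapes of order two. Let $\mathcal C_R$ be the set of $g$ on $B_R$ with $g(R\,\cdot)\in\mathcal C$. Let $\mathcal C_\infty$ be the set of functions on $\mathbf R^d$ that restrict to a member of every $\mathcal C_R$. For an estimator $\delta$ put

$$\mathcal R_n(\delta,\alpha,M)=\sup_{f\in\mathcal C\cap\mathcal F(\alpha,M)}E_f[\delta-f(0)]^2 .$$

The classical rate and the rate with the logarithm are

$$\rho_n(\alpha,M)=M^{\frac{2d}{2\alpha+d}}n^{-\frac{2\alpha}{2\alpha+d}},\qquad \ell_n(\alpha)=\Big(\frac{\log n}{n}\Big)^{\frac{2\alpha}{2\alpha+d}}.$$

Fix a smooth even function $\psi\ge0$, supported in $B$, with $\int\psi=1$ and $\psi(0)>0$. Define

$$\kappa(R)=\sup\{|\langle\psi,g\rangle|:g\in\mathcal C_R,\ \|g\|_R\le1\},\qquad L_N=\sup_{1\le R\le N}\kappa(R)^2\log(eR). \tag{2.2}$$

The function $\kappa$ is nonincreasing on $[1,\infty)$. Let $\Pi_R$ be the projection onto the closure of $\mathcal C_R$ in $L^2(B_R)$. Then $\kappa(R)$ is the larger of $\|\Pi_R\psi\|_R$ and $\|\Pi_R(-\psi)\|_R$.

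The estimator is built from the same projections. Fix a smooth kernel $K$, supported in $B$, with $\langle K,p\rangle=p(0)$ for all polynomials $p$ of degree less than $m$. Put

$$U_R^+=\Pi_RK,\qquad U_R^-=-\Pi_R(-K).$$

By the defining inequality of a projection onto a cone,

$$\langle U_R^-,g\rangle\le\langle K,g\rangle\le\langle U_R^+,g\rangle,\qquad g\in\mathcal C_R. \tag{2.3}$$

For decreasing functions, $U_R^\pm$ play the part of the left and right averages of Kang (1998).

Let $N=2^J$ with $J\ge0$ an integer. We also allow $N=J=\infty$ when $L_\infty<\infty$. For $0\le j\le J$ put $h_j=2^{-j}$ and $\sigma_j=\{L_N/(nh_j^d)\}^{1/2}$. For $j<k\le J$ define

$$\hat f_j=\int h_j^{-d}K(t/h_j)X_n(dt),\qquad \hat f^\pm_{jk}=\int_{B_{h_j}}h_k^{-d}U^\pm_{2^{k-j}}(t/h_k)X_n(dt).$$

With a large constant $\lambda$, depending only on $d$, $m$ and the kernels, put

$$D_j=\sup_{j<k\le J}\Big(\max\{\hat f^+_{jk}-\hat f_j,\ \hat f_j-\hat f^-_{jk}\}-\lambda\sigma_k\Big)_+ , \tag{2.4}$$

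and $D_J=0$ if $J<\infty$. Let $\hat\jmath$ be the smallest minimizer of $D_j+\sigma_j$. The estimator is $\hat f=\hat f_{\hat\jmath}$. It depends on neither $\alpha$ nor $M$.

The usual procedure would compare $\hat f_j$ with $\hat f_k$. We compare it with two statistics whose means enclose that of $\hat f_k$, and whose standard deviations carry an extra factor $\kappa(2^{k-j})$. The first theorem says that nothing more can be gained. Up to constants, $L_N$ is the factor by which the noise variance must be inflated in order to adapt over an $N$-fold range of bandwidths.

**Theorem 2.1.** *Let $\mathcal C$ be a shape of order $m$.*

*(i) For all $0<\alpha\le m$, $M>0$ and $n\ge1$,*

$$\mathcal R_n(\hat f,\alpha,M)\le C\inf_{1/N\le h\le1}\Big\{M^2h^{2\alpha}+\frac{L_N}{nh^d}\Big\}, \tag{2.5}$$

*where $C$ depends only on $d$, $m$ and the kernels.*

*(ii) Fix $\alpha>0$ and $n$. Suppose that some estimator satisfies (2.5) for all $M>0$, with positive numbers $A$ and $L$ in place of $C$ and $L_N$. Then $L\ge cL_N$, where $c>0$ depends only on $d$, $\alpha$, $A$ and $\psi$.*

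Call $\mathcal C$ *free* if there are a constant $C$ and estimators $\delta_n$ with $\mathcal R_n(\delta_n,\alpha,M)\le C\rho_n(\alpha,M)$ for all $0<\alpha\le m$, $M\ge1$ and $n\ge1$.

**Theorem 2.2.** *Let $\mathcal C$ be a shape of order $m$, and let $0<\alpha<\beta\le m$.*

*(i) $\mathcal C$ is free if and only if $\kappa(R)^2\log R$ is bounded. If it is unbounded, no sequence of estimators attains both $\rho_n(\alpha,1)$ and $\rho_n(\beta,1)$ up to constants.*

*(ii) Suppose $\mathcal C_\infty$ contains a nonzero function in $L^2(\mathbf R^d)$. Then $\mathcal R_n(\delta_n,\beta,1)=O(\ell_n(\beta))$ implies $\liminf\mathcal R_n(\delta_n,\alpha,1)/\ell_n(\alpha)>0$. If there is no such function, then $\hat f$ with $n\le N<2n$ has $\mathcal R_n(\hat f,\gamma,1)=o(\ell_n(\gamma))$ for every $0<\gamma\le m$.*

In the first case of (ii) we say that $\mathcal C$ *pays the full logarithm*.

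We now turn to differential inequalities. Let $\mathcal P\ne\{0\}$ be a closed convex cone of real homogeneous polynomials of degree $m$ that contains no line. Let $\mathcal C(\mathcal P)$ consist of the continuous $f$ on $B$ with $P(D)f\ge0$, as a distribution in the interior, for all $P\in\mathcal P$. Here $D=(\partial_1,\dots,\partial_d)$. This is a shape of order $m$. A smooth function is *strict* at $x$ if $P(D)f(x)>0$ for every nonzero $P\in\mathcal P$. Since $\mathcal P$ contains no line, some homogeneous polynomial of degree $m$ is strict.

**Theorem 2.3.** *Let $\mathcal C=\mathcal C(\mathcal P)$.*

*(a) If $\mathcal P$ contains a product of $m$ nonzero linear forms, or if $d<2m$, then $\mathcal C$ is free.*

*(b) Let $\mathcal P$ be generated by one elliptic polynomial. Then $\mathcal C$ is free if $d\le2m$, and pays the full logarithm otherwise.*

*(c) Let $\mathcal P$ be generated by one quadratic form, with $p$ positive and $q$ negative eigenvalues. Then $\mathcal C$ is free if $|p-q|\le4$, and pays the full logarithm otherwise.*

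*(d) Let $\mathcal P$ be invariant under orthogonal transformations. If $d>2m$ and one of the two functions $\pm|x|^{-d/2}$ is strict at every $x\ne0$, then $\mathcal C$ pays the full logarithm. Otherwise it is free.*

By (a), a mixed partial derivative of constant sign suffices in every dimension. This includes monotonicity or convexity in a single variable, and supermodularity.

To illustrate (d), require the sum of the $k$ smallest eigenvalues of the Hessian to be nonnegative. The Hessian of $-|x|^{-d/2}$ has eigenvalues proportional to $(-d/2-1,1,\dots,1)$. Hence this shape is free if and only if $k\le d/2+2$. Convexity is the case $k=1$ and subharmonicity the case $k=d$. Subharmonicity in $\mathbf R^4$ lies exactly on the boundary of the criterion: the function $-(1+|x|^2)^{-1}$ shows that $\kappa(R)^2$ is of exact order $1/\log R$.

The next result shows when $\rho_n$ is still the minimax rate under the constraint, and that the range $\alpha\le m$ cannot be enlarged.

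**Proposition 2.4.** *Let $\mathcal C=\mathcal C(\mathcal P)$.*

*(i) Suppose some smooth $G\in\mathcal C_\infty$ is strict at $0$ and has a finite Hölder constant of order $\alpha$ on $\mathbf R^d$. Then $\inf_\delta\mathcal R_n(\delta,\alpha,M)\ge c\rho_n(\alpha,M)$ for all $M,n\ge1$. Such a $G$ exists for all $\alpha$ in some interval $[\alpha_0,m]$ with $\alpha_0<m$.*

*(ii) If $m\le\alpha<\beta$ and $\mathcal R_n(\delta_n,\beta,1)=O(\ell_n(\beta))$, then $\liminf\mathcal R_n(\delta_n,\alpha,1)/\ell_n(\alpha)>0$.*

For subharmonic functions with $d\ge2$, the choice $G=(1+|x|^2)^{\alpha/2}$ covers all $0<\alpha\le2$. For the constraint $\partial_1^mf\ge0$, a function of $x_1$ with $m$th derivative $(1+x_1^2)^{(\alpha-m)/2}$ covers $m-1<\alpha\le m$. For smaller $\alpha$ a shape may force extra smoothness, as convexity does. Then $\rho_n$ need not be minimax, and freeness asserts only that $\rho_n$ is attained.

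In general the Liouville property alone does not imply freeness.

**Proposition 2.5.** *For $d\ge5$ and $0<\vartheta<1$ there is a shape of order two with $L_N\asymp(\log eN)^\vartheta$.*

The shapes in Proposition 2.5 are not defined as $\mathcal C(\mathcal P)$. We do not know whether a shape $\mathcal C(\mathcal P)$ outside Theorem 2.3 can have an intermediate price. Nonconvex constraints, such as unimodality with unknown mode, are not covered.

## 3. PROOFS OF THE MAIN RESULTS

We begin with six lemmas. The positive constants $c$ and $C$ may change from line to line. For a kernel $S$ write $S_r=r^{-d}S(\cdot/r)$, and define $\kappa_S$ as in (2.2) with $S$ in place of $\psi$. We use repeatedly that $g\in\mathcal C_R$ and $|y|+rR'\le R$ imply $g(y+r\,\cdot)\in\mathcal C_{R'}$. Averages of such functions with nonnegative weights remain in $\mathcal C_{R'}$, by convexity and closedness.

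**Lemma 3.1.** *Let $S$ and $H$ be smooth and supported in $B$, with $\int S=1$. Then for $R\ge1$,*

$$\kappa_H(R)\le C\kappa_S(R),\qquad \kappa_S(R)\le C\kappa_S(2R),$$

*where $C$ depends only on $S$ and $H$.*

**Proof:** We use a telescoping device from the theory of function spaces; compare Rychkov (1999). Let $g\in\mathcal C_{R+2}$ have norm at most one. For $|y|\le2$ and $r\le1$, the function $g(y+r\,\cdot)$ lies in $\mathcal C_R$ and has norm at most $r^{-d/2}$. Therefore

$$|\langle S_r(\cdot-y),g\rangle|\le r^{-d/2}\kappa_S(R).$$

Choose $c_0,\dots,c_d$ with $\sum c_i=1$ and $\sum c_i2^{-ik}=0$ for $1\le k\le d$. Then $\Phi=\sum c_iS_{2^{-i}}$ has integral one and vanishing moments of orders $1,\dots,d$. Put $\Phi^j=\Phi_{2^{-j}}$ and $a_j=H*(\Phi^{j+1}-\Phi^j)$. In $L^2$,

$$H=(H*\Phi^0)*\Phi^0+\sum_{j\ge0}a_j*(\Phi^{j+1}+\Phi^j).$$

The functions $H*\Phi^0$ and $a_j$ are supported in $B_2$, and Taylor's formula gives $\int|a_j|\le C2^{-j(d+1)}$. Pairing with $g$ and summing,

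$$\kappa_H(R+2)\le C\kappa_S(R). \tag{3.1}$$

Apply (3.1) to the pair $(S,S_{1/2})$ in place of $(H,S)$. Since $\kappa_{S_{1/2}}(R)=2^{d/2}\kappa_S(2R)$, we get $\kappa_S(R)\le C\kappa_S(3R/2)$ for $R\ge8$. For bounded $R$ both assertions are trivial, because constant functions give $\kappa_S(R)\ge|B_R|^{-1/2}$. The second assertion follows, and together with (3.1) it gives the first. □

**Lemma 3.2.** *For each $R\ge1$ there is a smooth $v\in\mathcal C_R$ with*

$$|v(0)|\ge c,\qquad \|v\|_R\le1/\kappa(R),\qquad \sup_{B_R}|D^\nu v|\le C_\nu\ \text{ for every }\nu .$$

*The constants depend on neither $R$ nor $\mathcal C$. Moreover, $\inf_R\kappa(R)>0$ if and only if $\mathcal C_\infty$ contains a nonzero square integrable function.*

**Proof:** Take $g\in\mathcal C_{2R}$ with norm at most one and $|\langle\psi,g\rangle|\ge\kappa(2R)/2$. Put $v=\psi*g/\kappa(R)$ on $B_R$. Then $v\in\mathcal C_R$, and the norm bound is Young's inequality. Lemma 3.1 gives $|v(0)|\ge c$. Applied to $H=D^\nu\psi$ and $g(x+\cdot)\in\mathcal C_R$, it also gives $|D^\nu v(x)|\le C_\nu$.

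If $\inf\kappa>0$, a subsequence of these functions converges locally uniformly as $R\to\infty$. The limit is nonzero, lies in $\mathcal C_\infty$, and is square integrable by Fatou's lemma. Conversely, a nonzero $g\in\mathcal C_\infty\cap L^2$ can be translated and dilated so that $\langle\psi,g\rangle\ne0$. □

For $f\in\mathcal C$ let $b(h)=\inf_p\sup_{B_h}|f-p|$, the infimum being over polynomials of degree less than $m$.

**Lemma 3.3.** *Suppose that $b(h_i)\le\sigma_i$, or that $i=J<\infty$. Then*

$$E_f[\hat f-f(0)]^2\le C\{b(h_i)^2+\sigma_i^2\}.$$

**Proof:** Write $f_j$ and $f^\pm_{jk}$ for the means of $\hat f_j$ and $\hat f^\pm_{jk}$, and $\xi_j$ and $\xi^\pm_{jk}$ for the centered variables. By (2.3),

$$f^-_{jk}\le f_k\le f^+_{jk}. \tag{3.2}$$

We have $\|U_R^\pm\|_R\le\kappa_K(R)\le C\kappa(R)$ by Lemma 3.1. The definition of $L_N$ therefore gives

$$\mathrm{sd}(\xi_j)\le C\sigma_j,\qquad \mathrm{sd}(\xi^\pm_{jk})\le C\sigma_k(1+k-j)^{-1/2}. \tag{3.3}$$

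Applying (2.3) to $\pm p$ shows that $\langle U_R^\pm,p\rangle=p(0)$ for polynomials of degree less than $m$. Also $\int|U_R^\pm|\le CR^{d/2}$. Hence

$$|f_j-f(0)|\le Cb(h_j),\qquad |f^\pm_{jk}-f(0)|\le Cb(h_j)\sigma_k/\sigma_j. \tag{3.4}$$

Suppose $b(h_i)\le\sigma_i$ and $k=i+l$ with $l\ge1$. By (3.3) and (3.4), each $\hat f^\pm_{ik}-\hat f_i$ is Gaussian, with mean at most $C\sigma_k$ in absolute value and standard deviation at most $C\sigma_k(1+l)^{-1/2}$. For $\lambda$ large,

$$ED_i^8\le C\sum_{l\ge1}\sigma_i^8\,2^{4dl}e^{-c\lambda^2l}\le C\sigma_i^8 .$$

This also holds if $i=J$. Put $Y=D_i+\sigma_i$. Then $EY^8\le C\sigma_i^8$ and $D_{\hat\jmath}+\sigma_{\hat\jmath}\le Y$.

On $\{\hat\jmath<i\}$, (2.4) and (3.2) give

$$|\hat f-f_i|\le\lambda\sigma_i+Y+\max_{j<i,\,\pm}|\xi^\pm_{ji}|.$$

By (3.3), the maximum exceeds $t\sigma_i$ with probability at most $4\sum_{l\ge1}e^{-ct^2(1+l)}$. Its second moment is therefore at most $C\sigma_i^2$. Also $|f_i-f(0)|\le Cb(h_i)$.

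On $\{\hat\jmath\ge i\}$ we have $|\hat f-f(0)|\le Cb(h_i)+|\xi_{\hat\jmath}|$. Put $Z=\sup_{j\ge i}\sigma_i|\xi_j|/\sigma_j^2$. Then $EZ^4\le C\sum_{j\ge i}(\sigma_i/\sigma_j)^4\le C$, and $|\xi_{\hat\jmath}|\le Y^2Z/\sigma_i$. The Cauchy–Schwarz inequality bounds the second moment of the last variable by $C\sigma_i^2$. □

The lower bounds rest on the following fact. If $|f_1(0)-f_0(0)|\ge\theta$, then

$$E_{f_0}[\delta-f_0(0)]^2\le\tfrac14\theta^2e^{-n\|f_1-f_0\|_1^2}\quad\Longrightarrow\quad E_{f_1}[\delta-f_1(0)]^2\ge\tfrac14\theta^2, \tag{3.5}$$

where $\|\cdot\|_1$ is, as above, the norm of $L^2(B_1)$. Indeed, the likelihood ratio has second moment $e^{n\|f_1-f_0\|_1^2}$ under $f_0$. So the hypothesis and the Cauchy–Schwarz inequality give $|E_{f_1}\delta-f_0(0)|\le\theta/2$.

**Lemma 3.4.** *For each $\alpha>0$ there is $c_\alpha>0$ with the following property. Let $M>0$, $0<h\le1$ and $\theta=c_\alpha Mh^\alpha$. If, under $f=0$,*

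$$E_0\delta^2\le\tfrac14\theta^2\exp\{-nM^2h^{2\alpha+d}/\kappa(1/h)^2\},$$

*then $\mathcal R_n(\delta,\alpha,M)\ge\theta^2/4$.*

**Proof:** Take $v$ from Lemma 3.2 with $R=1/h$. For a small $a\le1$, the function $f_1=aMh^\alpha v(\cdot/h)$ belongs to $\mathcal C\cap\mathcal F(\alpha,M)$. Its squared norm is at most $M^2h^{2\alpha+d}/\kappa(1/h)^2$. Apply (3.5) with $f_0=0$. □

The last two lemmas bound $\kappa$ from above. It is enough to bound $|\langle\psi,g\rangle|$, or $|\langle S,g\rangle|$ for another kernel of integral one, for smooth $g\in\mathcal C_R$. The general case follows by mollifying on $B_{R/2}$ and using Lemma 3.1.

In both lemmas $P\neq0$ is homogeneous of degree $m$, and $P(D)g\ge0$ for every member $g$ of the shape. If $\varphi\ge0$ is smooth and supported in $B_R$, integration by parts gives

$$\int\varphi\,P(D)g\le\|P(D)\varphi\|_R\,\|g\|_R. \tag{3.6}$$

We say that $P$ has *mass bound* $\varepsilon$, a nonincreasing function, if $\int_BP(D)g\le\varepsilon(R)\|g\|_R$ for all $R\ge2$ and all smooth $g\in\mathcal C_R$. By (3.6), some constant is always a mass bound. Rescaling gives

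$$\int_{B_r}P(D)g\le r^{d/2-m}\varepsilon(R/r)\|g\|_R,\qquad r\le R/2. \tag{3.7}$$

Fix a smooth function $\chi$ with values in $[0,1]$, supported in $B$ and equal to one on $B_{1/2}$.

**Lemma 3.5.** *If $P$ is elliptic and has mass bound $\varepsilon$, then $\kappa(R)\le C\{\varepsilon(\sqrt R)+R^{-d/4}\}$ for $R\ge4$.*

**Proof:** The operator $P(D)$ has a real fundamental solution, which is smooth away from the origin. Let $V$ be its product with $\chi$. Then $P(D)V$ equals the Dirac mass minus a smooth function $S$, which is supported in $B$ and has integral one.

The distribution $w=2^{m-d}V(\cdot/2)-V$ is supported in $B_2$ and satisfies $P(D)w=S-S_2$. It is smooth by elliptic regularity. Since $S_r-S_{2r}=r^{m-d}P(D)[w(\cdot/r)]$, (3.7) gives, for $2r\le\sqrt R$,

$$|\langle S_r-S_{2r},g\rangle|\le Cr^{m-d}\int_{B_{2r}}P(D)g\le Cr^{-d/2}\varepsilon(\sqrt R)\|g\|_R .$$

Sum over $r=1,2,4,\dots$. The remaining term $\langle S_r,g\rangle$, with $r\asymp\sqrt R$, is at most $CR^{-d/4}\|g\|_R$ in absolute value. □

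**Lemma 3.6.** *Define $\Psi_t$ by its Fourier transform $\widehat\Psi_t(\xi)=e^{itP(\xi)}\widehat\psi(\xi)$. There is $\gamma>0$ such that, for $T\ge1$, $2\le r\le R$ and smooth $g\in\mathcal C_R$,*

$$|\langle\psi,g\rangle|\le C(T^{-\gamma}+T/r)\|g\|_R+\int_0^T\!\!\int_{B_r}|\Psi_t|\,P(D)g\,dx\,dt .$$

**Proof:** Put $u=T^{-1}\int_0^T\Psi_t\,dt$ and $w=\int_0^T(1-t/T)\Psi_t\,dt$. Integration by parts in $t$ gives $\psi=u+\zeta P(D)w$, with a constant $\zeta$ of modulus one.

We have $|\widehat u|\le|\widehat\psi|\min\{1,2/(T|P|)\}$. The function $|P|^{-2\gamma}$ is locally integrable for small $\gamma>0$, and it is homogeneous. So the $L^2$ norm of $u$ is at most $CT^{-\gamma}$. Each Sobolev norm of $\Psi_t$ is independent of $t$, so each Sobolev norm of $w$ is $O(T)$.

Multiplying by $\chi(\cdot/r)$, which equals one on the support of $\psi$, we obtain

$$\psi=\chi(\cdot/r)u+\zeta P(D)[\chi(\cdot/r)w]+e,$$

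where $e$ is supported in $B_r$ and has norm at most $CT/r$. Pair this identity with $g$ and integrate the middle term by parts. □

**Proof of Theorem 2.1:** (i) Fix $h\in[1/N,1]$. Let $i$ be the smallest index with $h_i\le h$ and $\sigma_i\ge b(h)$, or $i=J$ if there is none. Lemma 3.3 applies, and

$$b(h_i)^2+\sigma_i^2\le C\{b(h)^2+L_N/(nh^d)\}.$$

For $f\in\mathcal F(\alpha,M)$ with $\alpha\le m$, Taylor's formula gives $b(h)\le CMh^\alpha$.

(ii) Let $\delta$ be the estimator. Taking $h=1$ and $M\to0$ shows that its risk at every constant function is at most $AL/n$. The minimax risk over constants is $1/(n|B|)$, so $L\ge c$.

Choose $a\ge1$ with $c_\alpha^2a^{2\alpha}>8A$. For $R\le a$ we already have $L\ge c\kappa(R)^2\log(eR)$. For $a<R\le N$ define $M$ by $M^2R^{-2\alpha}=LR^d/n$. Then $\mathcal R_n(\delta,\alpha,M)\le2ALR^d/n$.

In Lemma 3.4 take $h=a/R$. Then $\theta^2/4>2ALR^d/n$, so the conclusion of that lemma fails, and hence so does its hypothesis. Since $\kappa(R/a)\ge\kappa(R)$,

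$$\frac{AL}{n}\ge E_0\delta^2>\frac{2ALR^d}{n}\exp\{-a^{2\alpha+d}L/\kappa(R)^2\}.$$

Thus $L\ge a^{-2\alpha-d}\kappa(R)^2\log(2R^d)$. Take the supremum over $R$. □

**Proof of Theorem 2.2:** If $\kappa(R)^2\log R$ is bounded, apply (2.5) with $N=\infty$ and $h=(nM^2)^{-1/(2\alpha+d)}$. This shows that $\mathcal C$ is free.

Now suppose $\mathcal R_n(\delta_n,\beta,1)=O(\ell_n(\beta))$, so that $E_0\delta_n^2=O(\ell_n(\beta))$. Choose

$$0<\epsilon<\frac{2\beta}{2\beta+d}-\frac{2\alpha}{2\alpha+d},\qquad a_n=\epsilon\,\kappa\big(n^{1/(2\alpha+d)}\big)^2\log n .$$

Let $n$ be large with $a_n\ge1$, and put $h=(a_n/n)^{1/(2\alpha+d)}$. Then $1\le1/h\le n^{1/(2\alpha+d)}$, so $nh^{2\alpha+d}/\kappa(1/h)^2\le\epsilon\log n$. By the choice of $\epsilon$, Lemma 3.4 applies with $M=1$ and gives

$$\mathcal R_n(\delta_n,\alpha,1)\ge c(a_n/n)^{2\alpha/(2\alpha+d)}. \tag{3.8}$$

If $\kappa(R)^2\log R$ is unbounded, so is $a_n$, because $\kappa$ is monotone. This proves (i).

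If $\mathcal C_\infty$ contains a nonzero square integrable function, Lemma 3.2 gives $a_n\ge c\log n$, and (3.8) proves the first part of (ii). Otherwise $\kappa(R)\to0$, so $L_N=o(\log N)$. The second part follows from (2.5) with $h=(L_N/n)^{1/(2\gamma+d)}$. □

**Proof of Theorem 2.3:** By Theorem 2.2, in each case we must either prove $\kappa(R)^2\le C/\log R$ for large $R$ or exhibit a nonzero member of $\mathcal C_\infty\cap L^2$.

Fix a smooth $\eta$ with values in $[0,1]$, equal to one on $(-\infty,1/2]$ and to zero on $[1,\infty)$. For $\tau\ge1$ put $\eta_\tau(x)=\eta(\tau^{-1}\log|x|)$. Its derivatives of order $j\ge1$ are supported in $1\le|x|\le e^\tau$ and bounded by $C\tau^{-1}|x|^{-j}$.

*Part (a).* Suppose $\partial_{v_1}\cdots\partial_{v_m}g\ge0$ for unit vectors $v_i$, and put $u=\psi*g$ on $B_{R-1}$. The iterated difference

$$\sum_{I\subset\{1,\dots,m\}}(-1)^{m-|I|}u\Big(\sum_{i\in I}t_iv_i\Big)$$

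has the sign of $t_1\cdots t_m$ or is zero. Take $t_2,\dots,t_m>0$, and $t_1$ of each sign in turn. This bounds $u(0)$ from above and from below by the terms with $I\ne\emptyset$.

Average over $|t_i|\le(R-1)/m$, with the signs fixed. Each term with $I\neq\emptyset$ becomes a mixture of averages of $u$ along segments of length $(R-1)/m$. Since $u(x)^2\le C\int_{x+B}g^2$, the integral of $u^2$ along such a segment is at most $C\|g\|_R^2$. Hence $\kappa(R)\le CR^{-1/2}$.

Next let $d<2m$, and take any nonzero $P\in\mathcal P$. By (3.7) with a constant mass bound, $\int_{B_{R/2}}P(D)g\le CR^{-1/2}\|g\|_R$. The functions $\Psi_t$ are uniformly bounded. Lemma 3.6 with $r=R/2$ and $T=R^{1/4}$ shows that $\kappa$ decays like a power of $R$.

*Part (b).* Let $d\le2m$ and $\tau=\log R$. Then

$$\|P(D)\eta_\tau\|_R^2\le C\tau^{-2}\int_1^Rr^{d-1-2m}dr\le C/\tau .$$

By (3.6), $P$ has mass bound $C(\log R)^{-1/2}$, and Lemma 3.5 applies.

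If $d>2m$, then $1/P$ is locally square integrable. The function $g$ with $\widehat g(\xi)=\widehat\psi(\xi)/P(i\xi)$ is real, smooth and square integrable, and $P(D)g=\psi\ge0$.

*Part (c).* By Lemma 3.1, an invertible linear change of variables changes $\kappa$ by a bounded factor. Variables that do not appear in $P$ may be dropped. To see this for upper bounds, use a product kernel and apply the bound on each slice. For square integrable solutions, multiply by a nonnegative bump in the extra variables. Replacing $g$ by $-g$ if necessary, we may therefore assume

$$P(D)=\Delta_x-\Delta_y,\qquad x\in\mathbf R^p,\quad y\in\mathbf R^q,\quad p\ge q,\quad d=p+q .$$

The cases $q=0$ and $d\le3$ are covered by (b) and (a). So let $q\ge1$ and $d\ge4$.

Suppose $p-q>4$. Choose $b$ with $d/2<b<p-2$, and $a>0$ with $b+2+qa\le p$. Put $Q=1+|x|^2+a|y|^2$. Then $g=-Q^{-b/2}$ is square integrable, and

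$$P(D)g=bQ^{-b/2-1}\Big\{p-qa-(b+2)\frac{|x|^2-a^2|y|^2}{Q}\Big\}\ge0 .$$

Suppose now $p-q\le4$. We first obtain a mass bound, using an average of plane waves as in John (1955). Let $F\ge0$ be smooth on $\mathbf R^q$, supported in $|y|\le3$, and at least one on $|y|\le2$. Let $O$ be a uniformly distributed $p\times q$ matrix with orthonormal columns, and put

$$\varphi(x,y)=E\,F(y-O^{\top}x).$$

Then $P(D)\varphi=0$, $\varphi\ge1$ on $B$, and $\varphi=0$ when $|y|>|x|+3$.

The Fourier transform of $\varphi$ in $y$ is $\widehat F(\xi)\,\phi(|\xi|x)$, where $\phi$ is the characteristic function of the uniform law on the unit sphere of $\mathbf R^p$. It is classical that $|\phi(z)|+|\nabla\phi(z)|\le C(1+|z|)^{-(p-1)/2}$ (Stein, 1993, Chapter VIII). Moreover,

$$\int_{|x|\le r}(1+|x||\xi|)^{1-p}dx\le Cr^p(1+r|\xi|)^{1-p}.$$

For $r\ge1$, Plancherel's theorem therefore gives

$$\int_{|x|\le r}\!\int\big(r^{-2}|\nabla_x\varphi|^2+r^{-4}\varphi^2\big)dy\,dx\le Cr^{p-4}\int|\widehat F(\xi)|^2(1+r|\xi|)^{3-p}d\xi\le C. \tag{3.9}$$

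For the last step put $k=q+4-p\ge0$. Then $(1+r|\xi|)^{3-p}\le r^k(1+|\xi|)^k(1+r|\xi|)^{-q-1}$, so the last integral is at most $Cr^{k-q}=Cr^{4-p}$.

Take $\tau=\log(R/4)$ and use the test function $\varphi(x,y)\eta_\tau(x)$ in (3.6). We have $P(D)(\varphi\eta_\tau)=2\nabla\eta_\tau\cdot\nabla_x\varphi+\varphi\Delta\eta_\tau$. By (3.9), each of the $O(\tau)$ dyadic shells in $|x|$ contributes $O(\tau^{-2})$ to its squared norm. So $P$ has mass bound $C(\log R)^{-1/2}$.

To apply Lemma 3.6 we need, for every $k$ and all $z\in\mathbf R^d$,

$$|\Psi_t(z)|\le C_k(1+t)^{-d/2}\Big(1+\frac{|z|}{1+t}\Big)^{-k}. \tag{3.10}$$

For $t\le1$ this holds because the $\Psi_t$ are bounded in the Schwartz space. For $t\ge1$, $\Psi_t$ is the convolution of $\psi$ with a constant times $t^{-d/2}e^{-iP/(4t)}$. Thus $|\Psi_t(z)|$ is a constant times $t^{-d/2}$ times the modulus of the Fourier transform of $e^{-iP/(4t)}\psi$, at a point of norm $|z|/(2t)$. These functions are supported in $B$ and have uniformly bounded derivatives of each order, which proves (3.10).

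Take $r=\sqrt R$ and $T=R^{1/4}$. Split $B_r$ into the ball of radius $1+t$ and dyadic shells around it. By (3.7) and (3.10) with $k=d$,

$$\int_{B_r}|\Psi_t|\,P(D)g\le C(1+t)^{-2}(\log R)^{-1/2}\|g\|_R,\qquad t\le T .$$

This is integrable in $t$, so Lemma 3.6 gives $\kappa(R)\le C(\log R)^{-1/2}$.

*Part (d).* For an orthogonal matrix $O$ write $P^O(\xi)=P(O^\top\xi)$. If $P\in\mathcal P$ is nonzero, its average $\bar P$ over the orthogonal group lies in $\mathcal P$. It is nonzero because $\mathcal P$ contains no line. Hence $\bar P$ is a nonzero multiple of $|\xi|^m$, and is elliptic. If $d\le2m$, the shape is free by (b). So assume $d>2m$.

Suppose one of $\pm|x|^{-d/2}$ is strict off the origin. By compactness of the unit sphere of $\mathcal P$, the same holds for $\pm|x|^{-b}$, with the same sign and some $b\in(d/2,d-m)$. Since $b+m<d$, the distributional derivatives of order $m$ of this function are its pointwise derivatives. Its convolution with $\psi$ is a nonzero member of $\mathcal C_\infty\cap L^2$.

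Otherwise the linear functional $P\mapsto(P(D)|x|^{-d/2})(e_1)$ is neither everywhere positive nor everywhere negative on the convex set $\mathcal P\setminus\{0\}$. It therefore vanishes at some nonzero $P\in\mathcal P$. Define the polynomial $Q(s)=(P(D)|x|^s)(e_1)$, so that $Q(-d/2)=0$.

For smooth $g\in\mathcal C_R$ let $\bar g(x)=\int g(Ox)\,dO$ and $u(t)=e^{dt/2}\bar g(e^te_1)$. The norm of $u$ in $L^2(-\infty,\log R)$ is at most $C\|g\|_R$. On radial functions, $P(D)$ acts at $re_1$ as $r^{-m}Q(r\partial_r)$. Hence

$$Q(\partial_t-d/2)u(t)=e^{(m+d/2)t}\int(P^O(D)g)(e^tOe_1)\,dO\ge0 .$$

Integrate against $\eta(|t|/\tau)$ with $\tau=\log R$. The operator on the left has no constant term, so its adjoint maps this cutoff to a function of $L^2$ norm $O(\tau^{-1/2})$. We obtain

$$\int_1^2\!\!\int(P^O(D)g)(rOe_1)\,dO\,dr\le C(\log R)^{-1/2}\|g\|_R .$$

Apply this to $g(y+\cdot)\in\mathcal C_{R-3}$ and integrate over $y\in B_3$. The integrand is nonnegative, and $rOe_1+B_3\supset B$ for $r\le2$. The resulting left side is therefore at least $\int_B\bar P(D)g$. So $\bar P$ has mass bound $C(\log R)^{-1/2}$, and Lemma 3.5 completes the proof. □

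**Proof of Proposition 2.4:** Fix a norm on the polynomials of degree $m$. Let $p$ be a homogeneous polynomial of degree $m$ with $P(D)p\ge\|P\|$ for all $P\in\mathcal P$.

(i) After a dilation we may assume $P(D)G\ge c\|P\|$ on $B$ for all $P\in\mathcal P$. Put $h=(nM^2)^{-1/(2\alpha+d)}$. For small $a>0$, both

$$f_0=aMh^\alpha G(\cdot/h)\qquad\text{and}\qquad f_1=f_0+a^2Mh^\alpha\psi(\cdot/h)$$

lie in $\mathcal C\cap\mathcal F(\alpha,M)$. Their squared distance is at most $C/n$, so (3.5) gives the lower bound.

For existence put $s=m-\alpha\in[0,1)$ and $G=p\,(1+|x|^2)^{-s/2}$. Leibniz's rule gives

$$P(D)G\ge(1-Cs)\|P\|(1+|x|^2)^{-s/2},$$

so $G$ is strict everywhere when $s$ is small. Its derivatives of order $m$ are bounded by $C|x|^{-s}$. Integrating along segments shows that those of order $m-1$ are Hölder of order $1-s$.

(ii) Put $h=(\log n/n)^{1/(2\alpha+d)}$, $f_0=ap$ and $f_1=f_0+a^2h^\alpha\psi(\cdot/h)$. Since $\alpha\ge m$, for small $a$ we have $f_0\in\mathcal C\cap\mathcal F(\beta,1)$ and $f_1\in\mathcal C\cap\mathcal F(\alpha,1)$. Their squared distance is at most $Ca^4n^{-1}\log n$. For $a$ small enough and $n$ large, (3.5) applies with $\theta=a^2h^\alpha\psi(0)$. □

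**Proof of Proposition 2.5:** Put $s=d/2-2>0$ and $\omega(t)=t^s(\log et)^{-\vartheta/2}$. Let $\mathcal C$ consist of the continuous subharmonic functions whose measure $\mu=\Delta f$ satisfies

$$\mu\{|x-y|\le tr\}\ge c_0\,\omega(t)\,\mu\{|x-y|<r\},\qquad t\ge1, \tag{3.11}$$

whenever the larger ball lies in the interior of $B$. The constant $c_0>0$ is chosen below. The condition is convex and is preserved by vague limits of $\mu$. So $\mathcal C$ is a shape of order two.

For the upper bound on $\kappa$, take $k_0$ with $2^{k_0+1}<R\le2^{k_0+2}$. Apply (3.6) to

$$\varphi=\sum_{k=1}^{k_0}2^{-ks}k^{-\vartheta/2}\chi(\cdot/2^{k+1}).$$

Put $A=\sum_{k\le k_0}k^{-\vartheta}\asymp(\log R)^{1-\vartheta}$. By (3.11), $\int\varphi\,d\mu\ge cA\mu(B)$. The Laplacians of the summands live on essentially disjoint shells, so $\|\Delta\varphi\|_R^2=CA$. Thus $\Delta$ has mass bound $C(\log R)^{(\vartheta-1)/2}$. Lemma 3.5 gives $\kappa(R)^2\le C(\log R)^{\vartheta-1}$.

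For the lower bound, let $\mu$ have density $\pi(|x|)$, where $\pi(r)=(1+r)^{s-d}\{\log(e+r)\}^{-\vartheta/2}$. Since $s>0$, a ball of center $y$ and radius $r$ has mass of order $r^d\pi(|y|+r)$. Also $\pi$ is decreasing, and $\pi(tr)\ge t^{-d}\omega(t)\pi(r)$ for $t\ge1$. So (3.11) holds throughout $\mathbf R^d$ if $c_0$ is small.

The Newtonian potential $g<0$ with $\Delta g=\mu$ then lies in $\mathcal C_\infty$. Summing over dyadic shells gives

$$|g(x)|\le C(1+|x|)^{-d/2}\{\log(e+|x|)\}^{-\vartheta/2}.$$

Hence $\|g\|_R^2\le C(\log eR)^{1-\vartheta}$, and $\kappa(R)^2\ge c(\log eR)^{\vartheta-1}$. The two bounds give $L_N\asymp(\log eN)^\vartheta$. □
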